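\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts, latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Fl}{Fl}

\title[Reverse isoperimetry and the Gumbel law]{\bf An asymptotically sharp reverse Gaussian isoperimetric inequality and the extremality of the Gumbel law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nazarov's inequality bounds the Gaussian surface area of a convex polytope with $n$ facets by $\sqrt{2\log n}+2$. We determine the asymptotically sharp bound at every volume. Among polytopes in any dimension with at most $n$ facets and Gaussian measure $p\in(0,1)$, the supremum of the Gaussian surface area is
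\[
\Big(p\log\frac1p+o(1)\Big)\sqrt{2\log n},\qquad n\to\infty .
\]
The upper bound also holds with $\sqrt{2\log n}$ replaced by the Gaussian width of the set of facet normals, as this width tends to infinity.

It follows that, among maxima of $n$ jointly Gaussian variables with variances at least one and arbitrary means and correlations, the i.i.d.\ standard maximum has asymptotically the smallest variance, the smallest entropy and the highest density. Any sequence of such maxima whose variance is asymptotically minimal converges, after normalization, to the Gumbel law in the Kolmogorov, $W_1$ and total variation distances and in Kullback--Leibler divergence.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60G70, 60G15, 60E15, 52A40.

\section{Introduction}

Let $X_1,\dots,X_n$ be jointly Gaussian, and let $f$ and $F$ be the density and the distribution function of $\max_{j\le n}X_j$. If the $X_j$ are independent and standard, the maximum fluctuates on the scale $1/a_n$, where
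\[
a_n=\sqrt{2\log n},
\]
and its limit law is the Gumbel distribution $\Lambda(x)=e^{-e^{-x}}$. Hall \cite{Hall} found the best uniform rate of this convergence. Lei, Ma and Tian \cite{LMT} expanded the density and obtained exact rates in five distances, among them total variation and Kullback--Leibler divergence. Since $\Lambda'=\Lambda\log(1/\Lambda)$, the leading term of their density expansion can be written without any centering constant:
\begin{equation}\label{iid}
f=a_n\Big(F\log\frac1F+o(1)\Big).
\end{equation}

The Gumbel limit survives weak dependence \cite{Berman}, but strong dependence produces other limits \cite{MY}. We show that one half of \eqref{iid} is universal. With $\le$ in place of $=$, it holds for all means and all correlations, provided that the variances are at least one.

Upper bounds on $f$ are known as anti-concentration inequalities. They are a basic ingredient of high-dimensional central limit theorems and of the bootstrap for maxima \cite{CCK15,CCK17}. Geometrically they are bounds on the Gaussian surface area of polytopes, which also controls the complexity of learning intersections of half-spaces \cite{KOS}. The standard estimate is Nazarov's $f\le a_n+2$; see \cite{Nazarov,KOS}. Chernozhukov, Chetverikov and Kato \cite{CCK15} gave a bound in terms of the expected maximum, and the recent preprint \cite{IG} gives one in terms of the Gaussian width, with constant one. Vijaykumar \cite{Vij} proved a scale-free bound which allows small variances. For centered variables with unit variances, Ding, Eldan and Zhai \cite{DEZ} showed that the product of the mean and the standard deviation of the maximum is bounded below by a positive constant. These results give the order of the fluctuations, but not the extremal distribution. A sharp comparison for the size of the maximum, as opposed to its spread, was obtained by Mulgund \cite{Mulgund}.

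To state the result, let $G$ be a standard Gaussian vector in $\R^d$, with law $\mu$ and density $\phi_d$. By a polytope we mean a set, possibly unbounded, of the form
\[
K=\{x\in\R^d:\ \ip{x}{v_j}\le h_j,\ 1\le j\le n\},\qquad |v_j|=1,\quad h_j\in\R,
\]
with nonempty interior. We use the following quantities.
\begin{itemize}
\item The Gaussian surface area of $K$ is
\[
\Gamma(K)=\int_{\partial K}\phi_d\,d\mathcal H^{d-1}.
\]
\item The Gaussian width of the normals is $\E\max_{j\le n}\ip{G}{v_j}$. It is at most $a_n$.
\item The Gumbel profile is $\omega(p)=p\log(1/p)$ for $p\in[0,1]$, with $\omega(0)=0$.
\end{itemize}

\begin{thm}\label{main}
For every $\varepsilon>0$ there is $w_0(\varepsilon)$ with the following property. If $w\ge w_0(\varepsilon)$ and $K$ is a polytope, in any dimension and with any number of facets, whose normals have Gaussian width at most $w$, then
\begin{equation}\label{mainineq}
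\Gamma(K)\le w\Big(\mu(K)\log\frac1{\mu(K)}+\varepsilon\Big).
\end{equation}
Moreover, for every $p\in(0,1)$, as $n\to\infty$,
\begin{equation}\label{mainsup}
\sup_{\mu(K)=p}\Gamma(K)=\big(\omega(p)+o(1)\big)\sqrt{2\log n},\qquad
\sup_K\Gamma(K)=\Big(\frac1e+o(1)\Big)\sqrt{2\log n},
\end{equation}
where the suprema run over all dimensions and all polytopes with at most $n$ facets.
\end{thm}

Thus the Gumbel law describes the largest surface area of a polytope of given measure, asymptotically, as the normal law describes the smallest in the Gaussian isoperimetric inequality. In Section 4 we deduce the sharp asymptotic lower bounds for the variance and the entropy of Gaussian maxima. We also show that asymptotic equality in the variance bound forces convergence to $\Lambda$ in four of the five distances of \cite{LMT}, but not in the fifth.

The proof has two main steps. When the normals have pairwise nonnegative inner products, we build a transport map from the projections onto the inner parallel bodies of $K$. Its Jacobian produces the factor $\log(1/\mu(K))$. The change of variables is used as in \cite{TalT}, and the resulting bound resembles Traxler's bound on the influence of Boolean formulas \cite{Traxler}. For general normals, we show that a facet which is nearly active at a Gaussian point rarely has a substantially negative inner product with the most active one. This is analogous to Talagrand's positivity principle for spin glasses (see \cite{Panchenko}), but the field is not perturbed and the proof is different. Conditioning on most of the noise then reduces the general case to the first one.

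Section 2 contains these lemmas, Section 3 proves Theorem \ref{main}, and Section 4 treats maxima. We use the following notation.
\begin{itemize}
\item $\phi$ and $\Phi$ are the standard normal density and distribution function, $\Psi=1-\Phi$, and $\gamma$ is Euler's constant.
\item Given vectors $v_j$ and numbers $h_j$, we put
\[
M(x)=\max_j\big(\ip{x}{v_j}-h_j\big),\qquad K_t=\{M\le t\}.
\]
For unit vectors $v_j$, the coarea formula shows that $M(G)$ has density $\Gamma(K_t)$ at almost every $t>\inf M$.
\item $x_+=\max(x,0)$, and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.
\end{itemize}

\section{Preliminaries}

We begin with the observation behind Nazarov's inequality. After repeated constraints have been removed, let $\Gamma_j$ be the Gaussian area of the facet of $K$ with outer normal $v_j$ in the hyperplane $\ip{x}{v_j}=h_j$, with $\Gamma_j=0$ if there is no such facet. Then $\Gamma(K)=\sum_j\Gamma_j$.

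\begin{lem}[Nazarov]\label{prism}
For $t>0$ and $h\ge0$,
\begin{align}
\sum_j\Gamma_j\int_0^te^{-h_js-s^2/2}\,ds&\le\mu(K_t)-\mu(K),\label{prism1}\\
\sum_{j:\,h<h_j\le h+1}\Gamma_j&\le(h+2)\,\PP\Big(\max_j\ip{G}{v_j}>h\Big).\label{prism2}
\end{align}
\end{lem}

\begin{proof}
Consider the prism of points $x+sv_j$, with $x$ in the relative interior of facet $j$ and $0<s<t$. The nearest point of $K$ to $x+sv_j$ is $x$, so these prisms are disjoint. They lie in $K_t\setminus K$, and their measures are the terms on the left of \eqref{prism1}. For \eqref{prism2}, take $t=\infty$ and use $\int_0^\infty e^{-bs-s^2/2}ds\ge1/(b+1)$ for $b\ge0$.
\end{proof}

The next lemma is where the Gumbel profile appears.

\begin{lem}\label{acute}
For every $\varepsilon>0$ there is $u_0(\varepsilon)$ such that the following holds for $u\ge u_0(\varepsilon)$. If $v_1,\dots,v_n$ are unit vectors with $\ip{v_i}{v_j}\ge0$ for all $i,j$, and $h_j\le u$ for all $j$, then
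\begin{equation}\label{acuteint}
\mu(K_{-t})\ge\mu(K)^{\exp((1+\varepsilon)ut)},\qquad t\ge0.
\end{equation}
\end{lem}

\begin{proof}
Replacing $v_j$ by $(v_j,\eta e_j)/\sqrt{1+\eta^2}\in\R^{d+n}$ and letting $\eta\to0$, we may assume that the $v_j$ are linearly independent. It then suffices to prove
\begin{equation}\label{acutediff}
\Gamma(K)\le(1+\varepsilon)\,u\,\omega(\mu(K)).
\end{equation}
Indeed, \eqref{acutediff} applied to $K_{-t}$ gives $\frac{d}{dt}\log\log(1/\mu(K_{-t}))\le(1+\varepsilon)u$.

Write $\E_K$ for expectation under $\mu$ conditioned on $K$. For a locally Lipschitz vector field $U$ which, together with its derivative, is bounded on $K$, the divergence theorem reads
\begin{equation}\label{flux}
\E_K\big[\dv U-\ip{x}{U}\big]=\Fl(U):=\frac1{\mu(K)}\sum_i\int_{\text{facet }i}\ip{U}{v_i}\,\phi_d\,d\mathcal H^{d-1}.
\end{equation}

{\it Step 1: projections.} For $A>0$, let $z_A(x)$ be $x$ minus its nearest point in $K_{-A/u}$. This map is $1$-Lipschitz and is the gradient of the convex function $\frac12{\rm dist}(x,K_{-A/u})^2$. It has a unique expansion $z_A=\sum_j\lambda_jv_j$. The $\lambda_j$ are nonnegative Lipschitz functions of $x$, and
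\begin{equation}\label{kkt}
\ip{z_A}{v_j}\ge\ip{x}{v_j}-h_j+\frac Au,\qquad\text{with equality if }\lambda_j>0 .
\end{equation}
Let $k_A(x)$ be the number of indices with $\lambda_j(x)>0$. The set of these indices is locally constant near almost every $x$. Solving the equalities in \eqref{kkt} there, we find that $\nabla z_A$ is an orthogonal projection of rank $k_A$, and that $\ip{\nabla\lambda_j}{v_j}=1$ whenever $\lambda_j>0$.

If $x\in K$ and $\lambda_j>0$, then $\lambda_j\le\ip{z_A}{v_j}\le A/u$, because the inner products of the normals are nonnegative. Hence, on $K$,
\begin{equation}\label{small}
0\le\lambda_j\le\frac Au,\qquad |z_A|^2=\sum_j\lambda_j\ip{z_A}{v_j}\le\frac{A^2k_A}{u^2}.
\end{equation}
Put $m(A)=\E_Kk_A$ and $J(A)=\Fl(z_A)$. By \eqref{flux} and \eqref{kkt},
\begin{equation}\label{Jlow}
\E_K\ip{x}{z_A}=m(A)-J(A),\qquad J(A)\ge\frac{A\,\Gamma(K)}{u\,\mu(K)}.
\end{equation}

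Now take $U=u^{-1}\sum_j(e^{u\lambda_j}-1)v_j$. Since $\ip{x}{v_j}\le u$ on $K$,
\[
\dv U-\ip{x}{U}=\sum_{j:\,\lambda_j>0}\Big(e^{u\lambda_j}-\frac{\ip{x}{v_j}}{u}(e^{u\lambda_j}-1)\Big)\ge k_A .
\]
By \eqref{small} and convexity, $u^{-1}(e^{u\lambda_j}-1)\le\lambda_j(e^A-1)/A$ on $K$. Using $\ip{v_j}{v_i}\ge0$ once more, we obtain
\begin{equation}\label{mup}
m(A)\le\Fl(U)\le\frac{e^A-1}{A}\,J(A).
\end{equation}

{\it Step 2: transport.} Let $R(A)=1/(e^A-1)$ and $\rho=-R'>0$. Fix $0<\alpha<\beta<\infty$ and set
\[
Z(x)=\int_\alpha^\beta z_A(x)\rho(A)\,dA .
\]
The map $x\mapsto x+Z(x)$ is Lipschitz, and it is injective because it is the gradient of a strictly convex function. The image of $K$ has measure at most one, so
\[
1\ge\int_K\det(I+\nabla Z)\,e^{-\ip{x}{Z}-|Z|^2/2}\,d\mu .
\]
Jensen's inequality gives
\begin{equation}\label{jensen}
\log\frac1{\mu(K)}\ge\E_K\Big[\log\det(I+\nabla Z)-\ip{x}{Z}-\frac{|Z|^2}2\Big].
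\end{equation}
The matrix $N_A=\int_A^\beta\nabla z_{A'}\,\rho(A')\,dA'$ satisfies $0\preceq N_A\preceq R(A)I$, and $1/(1+R(A))=1-e^{-A}$. Differentiating $\log\det(I+N_A)$ in $A$, we get, for almost every $x$,
\[
\log\det(I+\nabla Z)=\int_\alpha^\beta\Tr\big((I+N_A)^{-1}\nabla z_A\big)\rho\,dA\ge\int_\alpha^\beta(1-e^{-A})k_A\,\rho\,dA .
\]
By the Cauchy--Schwarz inequality and \eqref{small}, on $K$ we have
\[
\frac{|Z|^2}2\le\kappa\int_\alpha^\beta k_A\,\rho\,dA,\qquad\kappa=\frac{R(\alpha)\beta^2}{2u^2}.
\]
Insert these bounds into \eqref{jensen}, and use \eqref{Jlow} and \eqref{mup}:
\begin{align*}
\log\frac1{\mu(K)}&\ge\int_\alpha^\beta\big[J(A)-(e^{-A}+\kappa)m(A)\big]\rho\,dA\\
&\ge\int_\alpha^\beta\frac{J(A)}A\big[A-1+e^{-A}-\kappa(e^A-1)\big]\rho\,dA .
\end{align*}
For large $u$ the last bracket is positive on $[\alpha,\beta]$. We may then replace $J(A)/A$ by its lower bound $\Gamma(K)/(u\mu(K))$. Finally, an integration by parts shows that
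\[
\int_0^\infty(A-1+e^{-A})\rho(A)\,dA=\int_0^\infty(1-e^{-A})R(A)\,dA=1 .
\]
Choosing first $\alpha$ and $\beta$, and then $u_0$, in terms of $\varepsilon$ alone, we obtain \eqref{acutediff}.
\end{proof}

To remove the sign condition we need to move a Gaussian point against the gradient of a convex function. The next lemma shows that this does not increase convex expectations, once a slowly varying part $g$ has been subtracted from the gradient. The proof combines time reversal, in the spirit of Lyons and Zheng \cite{LZ}, with a comparison of martingales as in \cite{Hajek}.

\begin{lem}\label{order}
Let $\psi:\R^d\to\R$ be smooth, convex and $1$-Lipschitz, with bounded derivatives of every positive order, and put $\Theta=\E\ip{G}{\nabla\psi(G)}$. For every $s>0$ there is $g\in H^1(\mu;\R^d)$ such that
\begin{equation}\label{gbound}
|g|\le1,\qquad\E\|\nabla g(G)\|_{\rm HS}\le\sqrt{1+s\Theta},
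\end{equation}
and, for every convex Lipschitz function $\chi$,
\begin{equation}\label{cx}
\E\chi\big(G-s(\nabla\psi(G)-g(G))\big)\le\E\chi(G).
\end{equation}
\end{lem}

\begin{proof}
Let $a=(I+s\nabla^2\psi)^{-1}$. This matrix field is smooth with bounded derivatives, and $cI\preceq a\preceq I$ for some $c>0$. Consider
\[
\mathcal Af=\dv(a\nabla f)-\ip{x}{a\nabla f}.
\]
It generates a diffusion which is reversible for $\mu$, with Dirichlet form $\int\ip{\nabla f}{a\nabla f}\,d\mu$ on $H^1(\mu)$. Let $P_t$ be its semigroup and
\[
\mathcal R=(I-\mathcal A)^{-1}=\int_0^\infty e^{-t}P_t\,dt .
\]
These operators act on vector fields coordinatewise, and $x$ also denotes the identity map. We take $g=\mathcal R\nabla\psi$.

Since $\mathcal R$ is a Markov operator, $|g|\le1$. Testing $(I-\mathcal A)g=\nabla\psi$ against $g$ gives
\[
\int\sum_l\ip{\nabla g_l}{a\nabla g_l}\,d\mu\le\int\ip{g}{\nabla\psi}\,d\mu\le1 .
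\]
Also $|\nabla g_l|^2\le(1+s\Delta\psi)\ip{\nabla g_l}{a\nabla g_l}$ and $\int\Delta\psi\,d\mu=\Theta$. The Cauchy--Schwarz inequality now yields \eqref{gbound}.

The Jacobian matrix of $x+s\nabla\psi$ is $a^{-1}$, so $\mathcal A(x+s\nabla\psi)=-x$. Therefore $x+s\nabla\psi=2\mathcal Rx+sg$, that is,
\begin{equation}\label{ident}
x-s(\nabla\psi-g)=2(x-\mathcal Rx).
\end{equation}
Put $b=\mathcal Ax$. This field has linear growth, and $\mathcal Rb=\mathcal Rx-x$. Let $(\xi_t)_{t\in\R}$ be the stationary diffusion
\[
d\xi_t=b(\xi_t)\,dt+\sqrt2\,a(\xi_t)^{1/2}dB_t ,
\]
and define
\[
S=\sqrt2\int_{-\infty}^0e^ta(\xi_t)^{1/2}dB_t=\xi_0-\int_{-\infty}^0e^t\big(\xi_t+b(\xi_t)\big)dt .
\]
By reversibility,
\[
\E[S\mid\xi_0=x]=x-\mathcal Rx-\mathcal Rb=2(x-\mathcal Rx).
\]
With a Brownian motion $B'$ independent of $(\xi,B)$, set
\[
S'=\sqrt2\int_{-\infty}^0e^t\big(I-a(\xi_t)\big)^{1/2}dB'_t .
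\]
Then $\E[S'\mid\xi_0]=0$, and $S+S'$ is standard Gaussian by L\'evy's characterization. So the left side of \eqref{ident}, evaluated at $\xi_0\sim\mu$, is a conditional expectation of a standard Gaussian vector. Jensen's inequality gives \eqref{cx}.
\end{proof}

We can now prove the positivity principle. The function $\psi$ in it need not be related to $M$.

\begin{lem}\label{obtuse}
Let $\psi$ be convex and $1$-Lipschitz, and put $\Theta=\E\ip{G}{\nabla\psi(G)}$. Let $M(x)=\max_i(\ip{x}{v_i}-h_i)$ with $|v_i|\le1$. For $\delta,\eta>0$, let $\mathcal E$ be the event that $M(G)\le\delta$ and that some index $i$ satisfies
\[
\ip{G}{v_i}-h_i\ge-\delta\qquad\text{and}\qquad\ip{\nabla\psi(G)}{v_i}<-3\eta .
\]
Then, for all $s>0$ and $\theta\in(0,\pi/2]$,
\begin{equation}\label{obtusebd}
\PP(\mathcal E)\le\frac1\eta\Big(\frac{\E M(G)_++\delta}{s}+\theta\sqrt{1+s\Theta}+\frac{\delta}{\sin\theta}\Big).
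\end{equation}
\end{lem}

\begin{proof}
Convolve $\psi$ with a Gaussian kernel whose variance tends to zero. The gradients converge boundedly almost everywhere, so by Fatou's lemma we may assume that $\psi$ is as in Lemma \ref{order}. Let $g$ be given by that lemma. With an independent copy $G^*$ of $G$, put $G_r=G\cos r+G^*\sin r$, and write
\[
\nabla\psi(G)=\big(\nabla\psi(G)-g(G)\big)+\big(g(G)-g(G_\theta)\big)+g(G_\theta).
\]
On $\mathcal E$, one of these three vectors has inner product less than $-\eta$ with $v_i$.

In the first case,
\[
M\big(G-s(\nabla\psi(G)-g(G))\big)>s\eta-\delta .
\]
By Markov's inequality and \eqref{cx} with $\chi=M_+$, this has probability at most $(\E M(G)_++\delta)/(s\eta)$.

For the second case we use the rotation argument of Maurey and Pisier \cite{Pisier}. The vector $dG_r/dr$ is standard Gaussian and independent of $G_r$, so
\[
\E|g(G)-g(G_\theta)|\le\theta\,\E\|\nabla g(G)\|_{\rm HS}\le\theta\sqrt{1+s\Theta}.
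\]
Markov's inequality gives the second term of \eqref{obtusebd}.

In the third case, the unit vector $e=g(G_\theta)/|g(G_\theta)|$ satisfies $\ip{e}{v_i}<-\eta$, because $|g|\le1$. Hence
\begin{equation}\label{thin}
M(G)\le\delta<M\Big(G-\frac{2\delta}\eta e\Big).
\end{equation}
Condition on $G_\theta$. Then $e$ is fixed, and $G$ is Gaussian with covariance $(\sin\theta)^2I$. The set $\{M\le\delta\}$ is convex, so on each line parallel to $e$ the points satisfying \eqref{thin} form a set of length at most $2\delta/\eta$. The probability of \eqref{thin} is thus at most $2\delta/(\sqrt{2\pi}\,\eta\sin\theta)\le\delta/(\eta\sin\theta)$.
\end{proof}

\begin{rmk}\label{rate}
Suppose that, as $u\to\infty$, we have $\Theta=O(u)$, $\delta=O(1/u)$ and $\E M(G)_+=O(1)$. The choice $s=u^{1/5}$, $\theta=u^{-4/5}$ then gives $\PP(\mathcal E)=O(\eta^{-1}u^{-1/5})$, whatever the dimension and the number of facets.
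\end{rmk}

\section{Proof of Theorem \ref{main}}

\subsection{Comparison of two nearby levels}
We first extend Lemma \ref{acute} to arbitrary normals, at the price of an additive error.

\begin{prop}\label{levels}
Fix $c>0$. As $u\to\infty$,
\begin{equation}\label{levelsineq}
\mu(K_{-c/u})\ge\mu(K)^{e^c}-o(1),
\end{equation}
uniformly over all dimensions and all polytopes with $h_j\le u$ for every $j$.
\end{prop}

\begin{proof}
Put $p=\mu(K)$. The claim is trivial for small $p$, so it suffices to prove it uniformly for $p\ge p_0$, with $p_0>0$ fixed. The function $M_+$ is $1$-Lipschitz and vanishes on $K$. By the Gaussian Poincar\'e inequality, $p\,(\E M(G)_+)^2\le\Var M(G)_+\le1$, so
\begin{equation}\label{Mplus}
\E M(G)_+\le p_0^{-1/2}.
\end{equation}

Fix $\varepsilon>0$, $\eta\in(0,1)$ and $T\ge\max(c,u_0(\varepsilon))$. For large $u$, set
\[
T'=T+\sqrt T+1,\qquad\sigma=T/u,\qquad\tau=\sqrt{1-\sigma^2}.
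\]
Write $G=\tau G'+\sigma G''$ with independent standard Gaussian vectors $G'$ and $G''$. Then
\[
M(G)=\sigma\max_j\big(\ip{G''}{v_j}-H_j\big),\qquad H_j=\frac{h_j-\tau\ip{G'}{v_j}}{\sigma}.
\]
The following event and index sets depend only on $G'$:
\begin{gather*}
\mathcal B=\{\min_jH_j\ge-T'\},\qquad\mathcal N=\{i:H_i\le T'\},\\
\mathcal G=\{j\in\mathcal N:\ \ip{v_j}{v_i}\ge-\eta\text{ for all }i\in\mathcal N\}.
\end{gather*}
Off $\mathcal B$ some $H_j$ is less than $-T'$, and so
\begin{equation}\label{offB}
\PP(M(G)\le0,\ \mathcal B^c)\le\Psi(T').
\end{equation}

{\it Step 1: the maximizing index lies in $\mathcal G$.} Let $k$ be the smallest index attaining $M(G)$. We have $G''=\sigma G+\tau N$, where $N=\tau G''-\sigma G'$ is standard Gaussian and independent of $G$. Therefore
\[
H_k=\ip{G''}{v_k}-\frac{M(G)}\sigma=\sigma h_k-\Big(\frac1\sigma-\sigma\Big)M(G)+\tau\ip{N}{v_k}.
\]
If $M(G)>-c/u$, the right side is at most $T+c/T+\tau\ip{N}{v_k}$. Since $k$ is a function of $G$,
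\begin{equation}\label{inN}
\PP(M(G)>-c/u,\ k\notin\mathcal N)\le\Psi(\sqrt T).
\end{equation}

Next apply Lemma \ref{obtuse} in $\R^{2d}$ to the Gaussian vector $(G',G'')$, with
\[
\psi(y,z)=M(\tau y+\sigma z),\qquad\widetilde M(y,z)=M(\tau y),\qquad\delta=\sigma T'.
\]
Almost surely $\nabla\psi=(\tau v_k,\sigma v_k)$, and $\widetilde M$ is defined by the vectors $(\tau v_i,0)$. Their inner products with $\nabla\psi$ are $\tau^2\ip{v_k}{v_i}$. The event $\{\widetilde M\le\delta\}$ is $\mathcal B$, and the condition $\tau\ip{G'}{v_i}-h_i\ge-\delta$ means that $i\in\mathcal N$. By \eqref{Mplus} and Jensen's inequality,
\[
\Theta=\E\ip{G}{v_k}\le u+p_0^{-1/2},\qquad\E M(\tau G')_+\le\E M(G)_+\le p_0^{-1/2}.
\]
Use the lemma with $\eta/6$ in place of $\eta$, for $u$ so large that $\tau^2\ge1/2$. By Remark \ref{rate}, $\PP(\mathcal B,\ k\in\mathcal N\setminus\mathcal G)\le Cu^{-1/5}$, where $C$ depends only on $T$, $\eta$ and $p_0$. Together with \eqref{inN}, this gives
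\begin{equation}\label{inG}
\PP(\mathcal B,\ M(G)>-c/u,\ k\notin\mathcal G)\le\Psi(\sqrt T)+Cu^{-1/5}.
\end{equation}

{\it Step 2: the conditional polytope.} Write $\PP'$ for probability given $G'$, and put
\[
V=\max_{j\in\mathcal G}\big(\ip{G''}{v_j}-H_j\big),
\]
with $V=-\infty$ if $\mathcal G$ is empty. Let $b=\eta^{1/4}$. The unit vectors $(v_j,b^2)/\sqrt{1+\eta}$, $j\in\mathcal G$, have nonnegative inner products. We apply Lemma \ref{acute} to them with the thresholds $(H_j+b)/\sqrt{1+\eta}\le T'+1$ and with $t=(c/T+2b)/\sqrt{1+\eta}$. If $\zeta$ is an independent standard normal variable, we obtain
\[
\PP'(V+b^2\zeta\le-c/T-b)\ge\PP'(V+b^2\zeta\le b)^q,
\]
where
\[
q=\exp\big((1+\varepsilon)(T'+1)(c/T+2b)\big)\ge1 .
\]
Each of the events $b^2\zeta>b$ and $b^2\zeta<-b$ has probability $\Psi(1/b)$. Hence
\[
\PP'(V\le-c/T)\ge\big(\PP'(V\le0)-\Psi(1/b)\big)_+^q-\Psi(1/b).
\]
Multiply by the indicator of $\mathcal B$ and take expectations. By Jensen's inequality, the bound $\sigma V\le M(G)$ and \eqref{offB},
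\[
\PP(\mathcal B,\ \sigma V\le-c/u)\ge\big(p-\Psi(T')-\Psi(1/b)\big)_+^q-\Psi(1/b).
\]
If $\sigma V\le-c/u<M(G)$, then $k\notin\mathcal G$. So \eqref{inG} yields
\[
\mu(K_{-c/u})\ge\big(p-\Psi(T')-\Psi(1/b)\big)_+^q-\Psi(1/b)-\Psi(\sqrt T)-Cu^{-1/5}.
\]
Let $u\to\infty$, $\eta\to0$, $T\to\infty$ and $\varepsilon\to0$, in this order. Then $q\to e^c$, and the right side tends to $p^{e^c}$ uniformly in $p\ge p_0$.
\end{proof}

\subsection{The upper bound}
Let the normals of $K$ have width at most $w$, and put $u=w+\sqrt w+1$. All error terms below tend to zero as $w\to\infty$, uniformly in $K$.

Let $K'\supset K$ be defined by those constraints for which $h_j\le u-1$, and put $p=\mu(K')$. Gaussian concentration gives $\PP(\max_j\ip{G}{v_j}>w+r)\le e^{-r^2/2}$ for $r\ge0$. Hence
\begin{equation}\label{vol}
0\le p-\mu(K)\le e^{-w/2}.
\end{equation}
Each facet of $K$ with $h_j\le u-1$ is contained in a facet of $K'$. For the other facets we use \eqref{prism2}, and find
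\begin{equation}\label{far}
\Gamma(K)\le\Gamma(K')+\sum_{l\ge0}(u+l+1)e^{-(\sqrt w+l)^2/2}=\Gamma(K')+o(1).
\end{equation}
If no constraint remains, then $\Gamma(K')=0$ and we are done.

Otherwise fix $c\in(0,1)$. The thresholds of $K'_{c/u}$ are at most $u$. Proposition \ref{levels}, applied to this polytope, gives
\[
\mu(K'_{c/u})\le p^{e^{-c}}+o(1).
\]
For $h_j\le u-1$ and $0\le s\le c/u$ we have $h_js+s^2/2\le c$. Thus \eqref{prism1} implies
\[
\frac{\Gamma(K')}{u}\le e^c\,\frac{p^{e^{-c}}-p}{c}+o(1).
\]
The function $r\mapsto p^{e^{-r}}$ has derivative $\omega(p^{e^{-r}})$, and $\omega$ is bounded and uniformly continuous. So the main term on the right tends to $\omega(p)$ as $c\to0$, uniformly in $p\in[0,1]$. Since $u/w\to1$, the inequality \eqref{mainineq} follows from \eqref{vol} and \eqref{far}.

\subsection{The lower bound}
The upper bounds in \eqref{mainsup} are the case $w=a_n$ of \eqref{mainineq}, since $\max\omega=\omega(1/e)=1/e$. For the lower bounds, take $K=(-\infty,h]^n$ with $\Phi(h)^n=p$. Then $n\Psi(h)\to\log(1/p)$ and $h\sim a_n$. By the Mills ratio,
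\[
\Gamma(K)=n\phi(h)\Phi(h)^{n-1}\sim p\,h\,n\Psi(h)\sim\omega(p)\,a_n .
\]
The same computation applies to centered cubes in dimension $\lfloor n/2\rfloor$. This completes the proof of Theorem \ref{main}. \qed

\section{The Gumbel law is the most concentrated limit of Gaussian maxima}

For each $n$, let $M_n$ be the maximum of finitely many jointly Gaussian variables $X_{n,j}$, with arbitrary means and correlations. Throughout this section we assume that
\begin{equation}\label{hyp}
\Var X_{n,j}\ge1,\qquad\E\max_j\frac{X_{n,j}-\E X_{n,j}}{\sqrt{\Var X_{n,j}}}\le w_n,\qquad w_n\to\infty .
\end{equation}
If there are at most $n$ variables, one may take $w_n=a_n$. If they are centered with unit variances and $\E M_n\to\infty$, one may take $w_n=\E M_n$, whatever their number. Put
\[
Y_n=w_n(M_n-\E M_n)+\gamma,
\]
and let $f_n$ and $F_n$ be the density and the distribution function of $Y_n$.

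\begin{thm}\label{main2}
Under \eqref{hyp} there are $\varepsilon_n\to0$, depending only on $w_n$, such that
\begin{equation}\label{dens}
f_n\le F_n\log\frac1{F_n}+\varepsilon_n\qquad\text{almost everywhere}.
\end{equation}
Consequently,
\[
\limsup_{n\to\infty}\|f_n\|_\infty\le\frac1e,\qquad
\liminf_{n\to\infty}w_n^2\Var M_n\ge\frac{\pi^2}6,
\]
\[
\liminf_{n\to\infty}\Big(-\int f_n\log f_n\Big)\ge1+\gamma .
\]
\end{thm}

\begin{proof}
Write $M_n=\varphi(G)$ with $\varphi(x)=\max_j(\sigma_j\ip{x}{v_j}+\E X_{n,j})$, where $|v_j|=1$ and $\sigma_j\ge1$. Then $|\nabla\varphi|\ge1$ almost everywhere. By the coarea formula, the density of $M_n$ at almost every $t>\inf\varphi$ is at most $\Gamma(\{\varphi\le t\})$. This set is a polytope with normals $v_j$, so Theorem \ref{main} gives \eqref{dens}, and we may take $\varepsilon_n>0$. The bound on $\|f_n\|_\infty$ follows at once.

The variable $U_n=F_n(Y_n)$ is uniform on $(0,1)$. Hence
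\[
-\E\log f_n(Y_n)\ge-\int_0^1\log(\omega(p)+\varepsilon_n)\,dp\longrightarrow-\int_0^1\log\omega(p)\,dp=1+\gamma .
\]

For the variance, define
\[
Q_\varepsilon(p)=\int_{1/e}^p\frac{dr}{\omega(r)+\varepsilon},
\]
so that $Q_0=\Lambda^{-1}$. By \eqref{dens}, the function $y\mapsto y-Q_{\varepsilon_n}(F_n(y))$ is nondecreasing. We can therefore write $Y_n=Q_{\varepsilon_n}(U_n)+D_n$, where both terms are nondecreasing functions of $Y_n$. Their covariance is nonnegative, and so
\begin{equation}\label{split}
\Var Y_n\ge\Var Q_{\varepsilon_n}(U_n)+\Var D_n .
\end{equation}
Since $|Q_\varepsilon|\le|Q_0|$, we have $Q_{\varepsilon_n}\to Q_0$ in $L^2(0,1)$. The first term on the right of \eqref{split} thus tends to $\pi^2/6$, the variance of $\Lambda$.
\end{proof}

\begin{rmk}
The three constants are those of the Gumbel law. They are attained by $n$ independent standard variables with $w_n=a_n$; see \cite{Pickands,LMT}. In particular, the infimum of the variance of the maximum of $n$ jointly Gaussian variables with variances at least one is
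\[
\frac{\pi^2+o(1)}{12\log n}.
\]
For centered variables with unit variances and $\E M_n\to\infty$ we get $\E M_n\sqrt{\Var M_n}\ge\pi/\sqrt6-o(1)$, which is the sharp asymptotic form of the inequality of \cite{DEZ}.
\end{rmk}

The variance bound is rigid. This gives a criterion for Gumbel convergence which involves no condition on the correlations.

\begin{thm}\label{main3}
Assume \eqref{hyp} and $w_n^2\Var M_n\to\pi^2/6$. Then each of
\[
\sup_{x\in\R}|F_n(x)-\Lambda(x)|,\qquad\int|F_n-\Lambda|,\qquad\int|f_n-\Lambda'|,\qquad\int f_n\log\frac{f_n}{\Lambda'}
\]
tends to zero. That is, $Y_n$ converges to $\Lambda$ in the Kolmogorov, $W_1$ and total variation distances and in Kullback--Leibler divergence.
\end{thm}

\begin{proof}
By \eqref{split}, $\Var D_n\to0$. Since $\E Y_n=\gamma=\E Q_0(U_n)$, it follows that $Y_n-Q_0(U_n)\to0$ in $L^2$. The variable $Q_0(U_n)$ has law $\Lambda$. This proves convergence in $W_1$, and also in the Kolmogorov distance because $\Lambda$ is continuous.

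Now \eqref{dens} and $\Lambda'=\omega(\Lambda)$ give $\|(f_n-\Lambda')_+\|_\infty\to0$. The sequence $Y_n$ is tight, so
\[
\int|f_n-\Lambda'|=2\int(f_n-\Lambda')_+\longrightarrow0 .
\]

By Pr\'ekopa's theorem \cite{Prekopa}, the distribution function of a convex function of a Gaussian vector is log-concave. Since $\log F_n(-1)-\log F_n(-2)\to e^2-e>2$, we have $F_n(x)\le e^{2(x+2)}$ for all $x\le-2$ and all large $n$. Hence the variables $e^{-Y_n}$ are uniformly integrable, and $\E e^{-Y_n}\to1$. By the entropy bound of Theorem \ref{main2},
\[
0\le\int f_n\log\frac{f_n}{\Lambda'}=\int f_n\log f_n+\E Y_n+\E e^{-Y_n}\le-(1+\gamma)+\gamma+1+o(1),
\]
which tends to zero.
\end{proof}

\begin{rmk}
The fifth distance of \cite{LMT}, the relative Fisher information $\frac14\int((\log(f_n/\Lambda'))')^2f_n$, need not converge. Let $X_1,X_2,X_3$ be standard and jointly Gaussian with sum zero, and let $X_4,\dots,X_n$ be standard, mutually independent and independent of the first three. The first three variables change the maximum by $o(1/a_n)$ in $L^2$, so Theorem \ref{main3} applies with $w_n=a_n$. But for $t\ge0$ we have $\PP(M_n\le t)=t^2\chi_n(t)$, with $\chi_n$ analytic and $\chi_n(0)>0$. The integral defining the Fisher information therefore diverges like $\int_0dt/t$, for every $n$.
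\end{rmk}

\begin{rmk}
The additive error in \eqref{mainineq} cannot be made relative uniformly in $\mu(K)$. The slab $\{|x_1|\le t\}$ has surface area tending to $2\phi(0)$ and measure tending to zero as $t\to0$. Lemma \ref{acute} shows that the error is relative, on the scale $u$, when the normals have nonnegative inner products and all $h_j\le u$. Our results are asymptotic: they determine neither the optimal size of the error in \eqref{mainsup} nor the extremal polytopes for fixed $n$.
\end{rmk}

\end{document}
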